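# Convexity Does Not Suffice for the Riemannian Broyden Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian Broyden methods of Huang, Gallivan, and Absil are known to converge under strong retraction-convexity, whereas Euclidean BFGS needs only convexity. This paper shows that the gap cannot be closed. We consider $\mathbb R^n$, $n\ge3$, with the standard retraction and the vector transports defined by constant skew-symmetric torsion, all of which are isometric and satisfy the locking condition. For every nonzero torsion, there is a smooth convex function with a nondegenerate minimizer on which, from a suitable initial point and Hessian approximation, the whole Broyden class with exact line search fails to converge. For these transports, Powell's theorem therefore holds if and only if the torsion vanishes. We also show that, for torsion of norm $\tau$, the worst-case number of exact line searches needed to halve $\frac12\|x\|^2$ is of order $1+\tau^2\|x_0\|^2$, over initial matrices in a specified range.

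**Key words.** Riemannian optimization, Broyden methods, locking condition, convexity, counterexample, lower bound

**AMS subject classifications.** 65K05, 90C25, 90C53

## 1. Introduction

In Euclidean space, the global convergence of BFGS does not depend on a positive lower bound for the Hessian. Powell [14] proved that, with Wolfe steps and any positive definite initial matrix, the method minimizes every smooth convex function with compact sublevel sets. Byrd, Nocedal, and Yuan [3] extended his analysis to the restricted Broyden class, DFP excepted. Explicit rates for BFGS are now available in both the strongly convex case [9] and the convex case [5]. Known failures involve nonconvex functions [12, 4], nonsmooth functions [16], or DFP with inexact line search [11].

On Riemannian manifolds, the analyses of unmodified updates of which we are aware assume more. Ring and Wirth [15] proved convergence of a BFGS method under uniform convexity, using the adjoint of the differentiated retraction. Huang, Gallivan, and Absil [8] avoided this adjoint by requiring an isometric vector transport that satisfies a *locking condition*. Their convergence theorem for the resulting RBroyden family [8, Theorem 3.1] assumes strong retraction-convexity. Convexity was later removed in [7], but only by adding a cautious rule that skips updates. This leaves open whether Powell's theorem holds for the algorithm of [8] itself.

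We show that it does not, even when the manifold is $\mathbb R^n$, retraction-convexity is ordinary convexity, and the line search is exact. For every nonzero constant skew-symmetric torsion, however small, Theorem 3.1 gives a convex function and initial data for which the gradient norms tend to 1. The iterates are the same for all members of the family. Theorem 4.1 shows that the mechanism also has a cost under the assumptions of [8]. On $\frac12\|x\|^2$, with a suitable initial matrix, a fixed reduction of the cost can require a number of iterations quadratic in the initial distance, and this order is sharp. In contrast, Ring and Wirth's update converges on the convex example with the same transport.

As in the nonconvex examples of [12, 4], the steps become tangent to a noncritical level set. Those examples use explicit self-similar trajectories, while ours is obtained by a control argument. The transport rotates vectors about the step by an angle proportional to the step length. When the steps are long, this angle acts as a free control, and suitably controlled trajectories can be followed by true ones. This last step uses a standard invariant cone argument, in the spirit of the anti-integrable limit of Aubry and Abramovici [1].

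Section 2 defines the transports and reduces the algorithm to a recursion free of the Broyden parameter. Nonconvergence is proven in section 3 and the complexity bounds in section 4. Section 5 treats Ring and Wirth's update, and section 6 concludes.

## 2. RBroyden family with a twisting vector transport

Throughout, $\mathbb R^n$ has the Euclidean metric and the retraction $R_x(\eta)=x+\eta$. Given an alternating trilinear form $\Theta$, define the skew-symmetric matrix $\Theta_\eta$ by $v^T\Theta_\eta u=\Theta(\eta,u,v)$, and set

$$\mathcal T_\eta=\exp(\Theta_\eta),\qquad \tau=\max_{\|\eta\|=1}\|\Theta_\eta\|. \tag{2.1}$$

This is parallel transport along straight lines for the metric connection with constant torsion proportional to $\Theta$. For $n=3$ it is known as Cartan's spiral staircase [10]. The transport is analytic and isometric. Since $\mathcal T_\eta\eta=\eta$, it satisfies the locking condition [8, (2.8)] with $\beta=1$. Since $\|\mathcal T_\eta^{\pm1}-I\|\le\tau\|\eta\|$, it satisfies [8, (2.5)–(2.6)]. It is therefore a valid input to [8, Algorithm 1].

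The family (2.1) is also the first-order model of what [8] allows for the exponential retraction. Indeed, any smooth isometric transport satisfying the locking condition differs from Levi-Civita transport by a factor $I+\Theta_\eta+O(\|\eta\|^2)$. Isometry makes $\Theta_\eta$ skew-symmetric, and locking gives $\Theta_\eta\eta=0$.

With $g_k=\nabla f(x_k)$ and zero stopping tolerance, the method reads as follows.

**Algorithm 1. RBroyden family for (2.1).**

*Input:* $x_0$ and a symmetric positive definite $B_0$. While $g_k\ne0$:

1. Set $s_k=-\alpha_kB_k^{-1}g_k$ and $x_{k+1}=x_k+s_k$, where $\alpha_k>0$ comes from a line search.
2. Set $y_k=g_{k+1}-\mathcal T_{s_k}g_k$ and $\tilde B_k=\mathcal T_{s_k}B_k\mathcal T_{s_k}^T$.
3. With $v_k=y_k/(y_k^Ts_k)-\tilde B_ks_k/(s_k^T\tilde B_ks_k)$, set
$$B_{k+1}=\tilde B_k-\frac{\tilde B_ks_ks_k^T\tilde B_k}{s_k^T\tilde B_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi_k(s_k^T\tilde B_ks_k)v_kv_k^T .$$

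We call $\phi_k$ *admissible* if $B_{k+1}$ is positive definite. This is the range $\phi_k>\phi_k^c$ of [8], and it includes every $\phi_k\ge0$. RBFGS corresponds to $\phi_k=0$. Writing $\delta_k=-g_k^Ts_k$, the Wolfe conditions are

$$f(x_k)-f(x_{k+1})\ge c_1\delta_k,\qquad g_{k+1}^Ts_k\ge-c_2\delta_k, \tag{2.2}$$

where $0<c_1<\frac12<c_2<1$. A line search is *exact* if it minimizes $f$ along the search line.

Lemma 2.1, a standard observation in calibrated geometry, reduces both constructions to three dimensions.

**Lemma 2.1.** *If $\Theta\neq0$, there is an oriented three-dimensional subspace $\mathcal V$ such that, for $\eta\in\mathcal V$, the map $\mathcal T_\eta$ preserves $\mathcal V$ and $\mathcal V^\perp$ and acts on $\mathcal V$ as the rotation about $\eta$ through the angle $\tau\|\eta\|$.*

*Proof.* The maximum $\tau$ of $\Theta$ over triples of unit vectors is attained at an orthonormal triple $u_1,u_2,u_3$. Let $\mathcal V$ be its span. For a unit vector $w\perp\mathcal V$, the function $\Theta(u_1,u_2,u_3\cos t+w\sin t)$ is maximal at $t=0$, so $\Theta(u_1,u_2,w)=0$. The same holds for the other two pairs. Hence $\Theta_\eta u=\tau\,\eta\times u$ for $\eta,u\in\mathcal V$. ∎

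A run in $\mathcal V$ thus extends to $\mathbb R^n$ by adding $\frac12\|x_{\mathcal V^\perp}\|^2$ to $f$ and an identity block to $B_0$. Moreover, for $a,\gamma>0$, a run for $(f,\tau)$ gives a run for $(af(\cdot/\gamma),\tau/\gamma)$ under

$$x_k\mapsto\gamma x_k,\qquad B_k\mapsto a\gamma^{-2}B_k. \tag{2.3}$$

It therefore suffices to work in $\mathbb R^3$ with one convenient value of $\tau$.

Let $f$ be convex. A *configuration* is a triple $(x,x',C)$ in which $C$ is positive semidefinite, $s=x'-x$ spans $\ker C$, and the gradients $g=\nabla f(x)$ and $g'=\nabla f(x')$ satisfy

$$g'\ne0,\qquad g'^Ts=0,\qquad \delta:=-g^Ts>0.$$

With $\dagger$ denoting the pseudoinverse, define

$$\tilde C=\mathcal T_sC\mathcal T_s^T,\qquad y=g'-\mathcal T_sg,\qquad w=\tilde C^\dagger g',\qquad \zeta=g'^Tw>0,$$

$$C_+=\tilde C+\frac{yy^T}{\delta}-\frac{g'g'^T}{\zeta},\qquad d=\frac{y^Tw}{\delta}s-w. \tag{2.4}$$

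The *successor* of $(x,x',C)$ is $(x',x'',C_+)$, where $x''$ minimizes $f$ on $x'+\mathbb Rd$. All line minimizers below are unique.

Lemma 2.2 is Dixon's theorem [6] in the present setting.

**Lemma 2.2.** *The matrix $C_+$ is positive semidefinite with kernel $\mathbb Rd$, and $g'^Td=-\zeta$. If $B=C+tgg^T$ with $t>0$, then $B$ is positive definite, and the exact step of Algorithm 1 from $(x,B)$ leads to $x'$. For every admissible $\phi$, the updated matrix is $C_++t_+g'g'^T$ for some $t_+>0$.*

*Proof.* We have $\tilde Cs=0$ and $y^Ts=\delta$. Hence $B^0=\tilde C+yy^T/\delta$ is positive definite. Since $B^0d=-g'$ and $d^TB^0d=\zeta$, we obtain $C_+=B^0-B^0dd^TB^0/(d^TB^0d)$, which proves the first claim.

The matrix $B$ is positive definite because $g^Ts\neq0$. The identity $Bs=-t\delta g$ shows that $s$ is the exact step. In step 3, $\tilde Bs=-t\delta\,\mathcal T_sg$, $s^T\tilde Bs=t\delta^2$, and $v=g'/\delta$. The update is therefore $C_++(1/\zeta+\phi t)g'g'^T$, and it is positive definite exactly when the coefficient is positive. ∎

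Consequently, a sequence of successive configurations $(x_k,x_{k+1},C_k)$ is a run of Algorithm 1 with exact line search and $B_0=C_0+g_0g_0^T$, for all admissible $\phi_k$. Conversely, every positive definite $B$ has the form $C+tgg^T$ with $t=1/(g^TB^{-1}g)$. Exact iterates therefore never depend on the $\phi_k$.

## 3. Nonconvergence analysis

We first study a model recursion in which the rotation angle is free. The model is the limit of (2.4) when the level sets are nearly flat, as verified in section 3.3.

### 3.1. Basic definitions

A *state* is a triple $Z=(q,p,Q)$, where $q\in\mathbb R$, $p\ne0$, and $Q$ is a symmetric positive definite $2\times2$ matrix. States form an open subset of $\mathbb R^5$. The variables represent a position along the search line, a signed step length, and a rescaled $C$.

Let $\nu=(0,1)^T$, and let $U_\omega$ be the planar rotation through $\omega\in\mathbb R/2\pi\mathbb Z$. Set

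$$\tilde Q=U_\omega QU_\omega^T,\qquad Y=\nu-U_\omega\nu,\qquad W=\tilde Q^{-1}\nu,\qquad \sigma=\nu^TW.$$

When $Y^TW\ne0$, define $F(Z,\omega)=(q_+,p_+,Q_+)$ by

$$p_+=\frac{p\,\sigma}{Y^TW},\qquad q_+=q+p_+,\qquad Q_+=\tilde Q+\frac{YY^T}{p^2}-\frac{\nu\nu^T}{\sigma}. \tag{3.1}$$

The matrix $Q_+$ is the BFGS update of $\tilde Q$ for the pair $(p^2W/Y^TW,\;Y)$, whose inner product is $p^2$. It is therefore positive definite. With $\Gamma=Q^{-1}$ and $E=I-WY^T/(Y^TW)$, we have

$$\Gamma_+=EU_\omega\Gamma U_\omega^TE^T+\frac{p_+^2}{\sigma^2}WW^T, \tag{3.2}$$

$$\operatorname{tr}Q_+-\operatorname{tr}Q=D:=\frac{\|Y\|^2}{p^2}-\frac1\sigma. \tag{3.3}$$

**Definition 3.1.** *A pair $(Z,\omega)$ is* regular *if $Y^TW\ne0$ and $\partial p_+/\partial\omega\ne0$. A state $Z$ can be* steered into *a set if $F(Z,\omega)$ belongs to that set for some regular pair $(Z,\omega)$.*

### 3.2. Preliminary lemmas

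Lemma 3.1 shows that the controls can keep the model in a compact set forever. The proof exploits the fact that the model is explicitly solvable when $\Gamma$ has rank one.

**Lemma 3.1.** *There is a nonempty compact set $\mathcal K$ of states, each of which can be steered into the interior of $\mathcal K$.*

*Proof. Step 1: matrices of rank one.* Since $W=U_\omega\Gamma U_\omega^T\nu$, the quantities $q_+,p_+,\Gamma_+$, and $D$ are smooth in $(q,p,\Gamma,\omega)$ wherever $p$, $\sigma$, and $Y^TW$ are nonzero. This includes singular $\Gamma$.

Take $\Gamma=a\ell\ell^T$, with $a>0$ and $\ell=(m,1)^T$, and put

$$\chi=\frac1{\nu^TU_\omega\ell}=\frac1{m\sin\omega+\cos\omega}.$$

Then $W=(a/\chi)U_\omega\ell$, $\sigma=a/\chi^2$, and $Y^TW=\sigma(1-\chi)$. Since $EW=0$, it follows that

$$p_+=\frac p{1-\chi},\qquad \Gamma_+=p_+^2\,\ell_+\ell_+^T,\qquad \ell_+=\chi U_\omega\ell,\qquad D=\frac{\|Y\|^2}{p^2}-\frac{\chi^2}a. \tag{3.4}$$

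The second entry of $\ell_+$ is again 1, and $\|\ell_+\|=|\chi|\,\|\ell\|$.

Prescribe any $p_+\notin\{0,p\}$, so that $\chi=1-p/p_+$. If $|\chi|\,\|\ell\|>1$, the equation $m\sin\omega+\cos\omega=1/\chi$ has two simple roots, both of which give regular pairs. As $\|\ell\|\to\infty$, one root tends to $0$ and the other to $\pi$. Thus $\|Y\|^2$ tends to $0$ or to $4$, according to our choice.

*Step 2: a cycle of three steps.* Let $\mathcal K_0$ be the compact set of $(q,p,a,m)$ satisfying

$$|q|,\ |p-1|,\ |a-1|\le\epsilon,\qquad m_0\le\|\ell\|\le16m_0,$$

where $\epsilon$ is small and $m_0$ is large. From a point of $\mathcal K_0$, prescribe the three step lengths

$$p_1=t,\qquad p_2=-1-t-q,\qquad p_3=1,$$

with $t=2$ if $\|\ell\|\le4m_0$ and $t=6/5$ otherwise. The cycle ends at $(q,p,a)=(0,1,1)$. As $\epsilon\to0$, the factor by which it multiplies $\|\ell\|$ tends to

$$\frac{t-1}t\cdot\frac{2t+1}{t+1}\cdot(t+2).$$

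This equals $10/3$ for $t=2$ and $136/165$ for $t=6/5$. For small $\epsilon$, the final value of $\|\ell\|$ therefore lies in $[3m_0,14m_0]$, and the cycle ends in the interior of $\mathcal K_0$.

Now let $\epsilon\to0$ and $m_0\to\infty$, and write $p_0=p_3=1$. By (3.4), the sum of the three values of $D$ tends uniformly to

$$-\sum_{j=0}^2\Big(\frac1{p_j}-\frac1{p_{j+1}}\Big)^2<0$$

if the roots near $0$ are used. If the roots near $\pi$ are used, it tends to

$$\sum_{j=0}^2\Big[\frac4{p_j^2}-\Big(\frac1{p_j}-\frac1{p_{j+1}}\Big)^2\Big]=\sum_{j=0}^2\Big(\frac1{p_j}+\frac1{p_{j+1}}\Big)^2>0 .$$

Fix $\epsilon<1/2$ and $m_0$ so that all these conclusions hold. We can then return to the interior of $\mathcal K_0$ with either sign of $\sum D$.

*Step 3: nonsingular matrices.* A symmetric matrix with $\Gamma_{22}>0$ can be written uniquely as $\Gamma=a\ell\ell^T+\operatorname{diag}(\theta,0)$. It is positive definite exactly when $\theta>0$, and then

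$$\operatorname{tr}Q=\|\ell\|^2/\theta+1/a.$$

For each point of $\mathcal K_0\times\{\theta=0\}$ and each sign, fix the three angles found in Step 2. On a neighborhood of that point, the same angles give three regular steps, a final $(q,p,a,m)$ in the interior of $\mathcal K_0$, and a bounded $\sum D$ of the same sign.

For each sign, finitely many such neighborhoods cover $\mathcal K_0\times\{0\}$. Hence there are $\theta_0,b_0>0$ such that every state over $\mathcal K_0$ with $0<\theta\le\theta_0$ has cycles of both signs with $|\sum D|\le b_0$. For $S$ large, consider the compact set of states

$$\mathcal K_1=\{(q,p,a,m)\in\mathcal K_0,\ \ S\le\operatorname{tr}Q\le2S\}.$$

On it, $\theta\le256m_0^2/(S-2)\le\theta_0$. We may also assume $S>2b_0$. Use the positive sign when $\operatorname{tr}Q\le3S/2$ and the negative sign otherwise. By (3.3), three regular steps take every state of $\mathcal K_1$ into the interior of $\mathcal K_1$.

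*Step 4: single steps.* Let $\mathcal O_1$ be the set of states that can be steered into $\operatorname{int}\mathcal K_1$, and let $\mathcal O_2$ be the set of states that can be steered into $\mathcal O_1$. Both are open, and every state of $\mathcal K_1$ can be steered into $\mathcal O_2$. By compactness, there is a compact $\mathcal K_2\subset\mathcal O_2$ into whose interior all states of $\mathcal K_1$ can be steered. Likewise, there is a compact $\mathcal K_3\subset\mathcal O_1$ into whose interior all states of $\mathcal K_2$ can be steered. Take $\mathcal K=\mathcal K_1\cup\mathcal K_2\cup\mathcal K_3$. ∎

A further finite covering of $\mathcal K$ yields a compact set $\mathcal N$ of regular pairs and a number $\rho\in(0,1]$ with two properties. First, $F(\mathcal N)\subset\operatorname{int}\mathcal K$. Second, for each $Z^*\in\mathcal K$ there is an $\omega^*$ such that

$$\{\|Z-Z^*\|\le\rho\}\times[\omega^*-\rho,\omega^*+\rho]\subset\mathcal N. \tag{3.5}$$

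We fix these objects and set $r=1+\max_{\mathcal N}(|q|+|p|)$.

In Algorithm 1 the angle is not free: it equals $\tau p$. Lemma 3.2 removes this difficulty and allows additional variables $\lambda$.

**Lemma 3.2.** *Let $\Phi(Z,\omega,\lambda)=(Z_+,\lambda_+)$, with $\lambda,\lambda_+\in\mathbb R^j$, be smooth on a neighborhood of $\mathcal N\times\{0\}$. Suppose that $Z_+=F(Z,\omega)$ when $\lambda=0$. For every sufficiently small $\lambda^*>0$, there is a $\tau_0>0$ with the following property. For each $\lambda_0$ with $\|\lambda_0\|\le\lambda^*$, there is a sequence $(Z_k,\lambda_k)$, $k\geq0$, with $Z_k\in\mathcal K$, such that every index other than a last one satisfies*

$$\|\lambda_k\|\le\lambda^*,\qquad (Z_k,\tau_0p_k)\in\mathcal N,\qquad (Z_{k+1},\lambda_{k+1})=\Phi(Z_k,\tau_0p_k,\lambda_k).$$

*Either the sequence is infinite, or its last term has $\|\lambda_k\|>\lambda^*$.*

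*Proof.* For small $\lambda^*$, there are $0<b_1\le b_2$ such that, on $\mathcal N\times\{\|\lambda\|\le\lambda^*\}$,

$$Z_+\in\mathcal K,\qquad |\partial p_+/\partial\omega|\ge b_1,\qquad \|\mathrm D\Phi\|\le b_2 .$$

Put $\Lambda=4b_2/b_1$ and choose

$$\tau_0\ge\max\Big\{\frac{2b_2\Lambda}{b_1},\ \frac{4\pi\Lambda}{\rho},\ \frac{4\pi}{b_1\rho}\Big\}.$$

Call a smooth curve $\gamma:J\to\mathcal K\times\mathbb R^j$ *good* if $J$ is a compact interval of length $4\pi/\tau_0$, the $p$-coordinate of $\gamma(t)$ is $t$, and $\|\gamma'\|\le\Lambda$. After increasing $\tau_0$ if necessary, a segment in the $p$-direction inside $\operatorname{int}\mathcal K$ gives a good curve with $\lambda\equiv\lambda_0$.

Let $\gamma$ be a good curve on which $\|\lambda\|\le\lambda^*$. Its length is at most $\rho$. Take a state $Z^*$ on it and the corresponding $\omega^*$ from (3.5). Since $\tau_0t$ ranges over an interval of length $4\pi$, there is a subinterval $J'$ of length $2\rho/\tau_0$ on which $\tau_0t$ covers $[\omega^*-\rho,\omega^*+\rho]$ modulo $2\pi$.

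For $t\in J'$, the pair $(Z(t),\tau_0t)$ lies in $\mathcal N$. The image $\gamma_+(t)=\Phi(Z(t),\tau_0t,\lambda(t))$ satisfies

$$\|\gamma_+'\|\le b_2(\Lambda+\tau_0)\le2b_2\tau_0,\qquad \Big|\frac{dp_+}{dt}\Big|\ge b_1\tau_0-b_2\Lambda\ge\frac{b_1\tau_0}2 .$$

Thus $p_+$ is monotone on $J'$ and covers an interval of length at least $b_1\rho\ge4\pi/\tau_0$. When parametrized by $p_+$, the image has speed at most $\Lambda$. It therefore contains a good curve.

Repeat this construction. If some good curve contains a point with $\|\lambda\|>\lambda^*$, the preimages of that point form the required finite sequence. Otherwise, the successive good curves pull back to nested nonempty compact subintervals of the first parameter interval. Any point of their intersection gives an infinite sequence. ∎

Lemma 3.3 supplies the cost function. Points of $\mathbb R^3$ are written $(\xi,z)$ with $\xi\in\mathbb R^2$, and $h(z)=\sin^2z$.

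**Lemma 3.3.** *There are $a_0>1$ and a convex $f\in C^\infty(\mathbb R^3)$, invariant under rotations about the $z$-axis, such that*

$$f(\xi,z)=z+\tfrac12a_0z^2+\tfrac12h(z)\|\xi\|^2\qquad\text{for }\|\xi\|\le r. \tag{3.6}$$

*The function has a bounded Hessian and compact sublevel sets. Its minimum value $-1/(2a_0)$ is attained at a unique point, where the Hessian is positive definite.*

*Proof.* Let $f_1\ge0$ be smooth, radial, compactly supported, and equal to $\frac12\|\xi\|^2$ for $\|\xi\|\le r+1$. Let $f_2(\xi)=\psi(\|\xi\|)$, where $\psi=0$ on $[0,r]$ and $\psi$ is continued smoothly by $\psi''(t)=e^{-1/(t-r)}$ for $t>r$. The Hessian of $f_2$ is bounded and positive semidefinite, and it is positive definite for $\|\xi\|>r$. Set

$$f=z+\tfrac12a_0z^2+h(z)f_1(\xi)+a_1f_2(\xi).$$

For large $a_1$, we have $h\nabla^2f_1+a_1\nabla^2f_2\succeq hI$ on the support of $f_1$. Since $|h'|\le2\sqrt h$ and $|h''|\le2$, the Hessian form at a vector $(v,t)$ is there at least

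$$h\|v\|^2-4\sqrt h\,\|\nabla f_1\|\,\|v\|\,|t|+(a_0-2f_1)t^2\ \ge\ (a_0-2f_1-4\|\nabla f_1\|^2)\,t^2 .$$

Choose $a_0>1$ so that the last coefficient is always positive. Outside the support of $f_1$, the Hessian is block diagonal and positive semidefinite. Thus $f$ is convex, and its Hessian is bounded.

Finally, $f\ge z+\frac12a_0z^2+a_1f_2$. Hence $f$ is coercive and is minimized at $(0,-1/a_0)$. Since $h>0$ at that point, the Hessian there is positive definite, and the minimizer is unique. ∎

### 3.3. Main nonconvergence result

We now apply Lemma 3.2 to the true iteration just above the level set $f=0$.

**Theorem 3.1.** *Let $n\ge3$ and $\Theta\ne0$. There is a convex $f\in C^\infty(\mathbb R^n)$ with bounded Hessian, compact sublevel sets, and a unique minimizer $x^*$, at which $\nabla^2f$ is positive definite, such that the following holds. For every $c_1\in(0,\frac12)$, there are $x_0$ and a positive definite $B_0$ for which Algorithm 1 with exact line search generates the same infinite sequence for all admissible $\phi_k$. Every step satisfies (2.2) for this $c_1$ and every $c_2$, and*

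$$\lim_{k\to\infty}\|\nabla f(x_k)\|=1,\qquad \lim_{k\to\infty}f(x_k)>f(x^*).$$

*Proof.* By Lemma 2.1 and (2.3) with $a=\gamma$, it suffices to treat $n=3$ and one value of $\tau$. Take $f$ from Lemma 3.3.

*Step 1: coordinates.* Let $Z=(q,p,Q)$ and $\lambda=(u,z)$, with $\lambda$ small and $z>0$. Write $h=h(z)$ and set

$$x'=(q,u,z),\qquad g'=\nabla f(x')=(hq,hu,f_z),$$

where $f_z=1+O(z)$. Let $e$ be the unit vector in the direction $(1,0,-hq/f_z)$, so that $e\perp g'$. Use the orthonormal frame $(g'\times e,\,g')/\|g'\|$ to regard $Q$ as an operator on $e^\perp$, and extend it by zero on $e$. Put

$$x=x'-pe,\qquad C=Q/h.$$

We assign the coordinates $(Z,\lambda)$ to $(x,x',C)$ and to its images under rotations about the $z$-axis. These rotations preserve both $f$ and the transport, so they commute with the iteration.

The transport $\mathcal T_s$ is the rotation about $e$ through $\tau p$. We temporarily replace this angle by a free variable $\omega$. In the chosen frame, the rotation acts as $U_\omega$.

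Below, *smooth* means having a smooth extension in $(Z,\omega,\lambda)$ to a neighborhood of $\mathcal N\times\{0\}$, including $z=0$. The symbol $O(h)$ denotes $h$ times a smooth function. By the choice of $r$, all segments considered lie in the region where (3.6) holds.

*Step 2: curvature along nearly horizontal lines.* Let $v$ be a smooth unit vector with $v_3=O(h)$, and write $x'+tv=(\xi_t,z_t)$. Then $z_t=z+O(h)$, so $h(z_t)/h$ is smooth and equals 1 at $z=0$. By (3.6),

$$\frac{v^T\nabla^2f(x'+tv)v}{h}=\frac{h(z_t)}h(1-v_3^2)+2h'(z_t)\frac{v_3}h\,\xi_t^T\binom{v_1}{v_2}+f_{zz}\frac{v_3^2}h . \tag{3.7}$$

This expression is smooth, also in $t$, and equals 1 at $z=0$.

Take $v=e$, integrate, and use $g'^Te=0$. We find that $\delta/h$ and $(f(x)-f(x'))/h$ are smooth, with values $p^2$ and $p^2/2$ at $z=0$. In particular, $(x,x',C)$ is a configuration, $x'$ is the unique minimizer on its line, and

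$$\frac{f(x)-f(x')}{\delta}=\frac12+O(z). \tag{3.8}$$

*Step 3: the successor.* At $z=0$, we have $g=g'=(0,0,1)$. Consequently, the quantities

$$y,\qquad w/h,\qquad \zeta/h,\qquad hC_+$$

in (2.4) are smooth, with respective values $Y$, $W$, $\sigma$, and the matrix $Q_+$ of (3.1) at $z=0$.

Furthermore, $d=\kappa e-w$, where $\kappa=p\,y^Tw/\delta$ is smooth and equals $Y^TW/p\ne0$ at $z=0$. The unit vector $e_+$ in the direction $d/\kappa$ therefore satisfies $e_+=e+O(h)$. Since $g'^Td=-\zeta$, the quantity $g'^Te_+/h$ is smooth, with value $-p\sigma/(Y^TW)$ at $z=0$.

The next point is $x''=x'+Pe_+$, where

$$\frac{g'^Te_+}h+\int_0^P\frac{e_+^T\nabla^2f(x'+te_+)e_+}{h}\,dt=0 .$$

By (3.7) and the implicit function theorem, $P$ is smooth and equals the value $p_+$ of (3.1) at $z=0$.

A rotation about the $z$-axis through an angle $O(h)$ makes the second entry of $e_+$ zero. Because $e_+\perp\nabla f(x'')$, the successor then has the form described in Step 1. Its coordinates $(Z_+,\lambda_+)$ are smooth. Here we use that $z_+=z+O(h)$, so that $h(z_+)/h$ is smooth and equals 1 at $z=0$. We have obtained a map $\Phi$ as in Lemma 3.2, with $\lambda_+=\lambda+O(h)$.

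Applying (3.7) with $v=e_+$ also shows that $(f(x')-f(x''))/h$ is smooth and equals $p_+^2/2$ at $z=0$. For sufficiently small $\lambda^*$, there are thus constants $a_2,a_3>0$ such that

$$\|\lambda_+-\lambda\|\le a_2h,\qquad f(x')-f(x'')\ge a_3h,\qquad z_+\ge z/2>0 \tag{3.9}$$

on $\mathcal N$, whenever $\|\lambda\|\le\lambda^*$ and $z>0$.

*Step 4: the run is infinite.* Take $\tau=\tau_0$ from Lemma 3.2 and $\lambda_0=(0,z_0)$, with $z_0>0$ small. The lemma gives successive configurations $(x_k,x_{k+1},C_k)$, where $z_k>0$ is the height of $x_{k+1}$.

By (3.6), $f(x_{k+1})>0$ for every $k$, and $f(x_1)\le a_4z_0$ for a constant $a_4$. Summing (3.9) over all indices other than a last one gives

$$\sum_kh(z_k)\le\frac{a_4z_0}{a_3},\qquad \sup_k\|\lambda_k\|\le\Big(1+\frac{a_2a_4}{a_3}\Big)z_0 .$$

For small $z_0$, the second bound is below $\lambda^*$, so the sequence is infinite. The first bound then gives $z_k\to0$. Hence $\nabla f(x_k)\to(0,0,1)$ and $f(x_k)\to0>-1/(2a_0)$.

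By Lemma 2.2, this sequence is generated by every member of the family. The second condition in (2.2) holds because the line search is exact. The first follows from (3.8) after decreasing $z_0$ according to $c_1$. ∎

The example satisfies Assumptions 3.1 and 3.2 of [8], with $\tilde\Omega$ a ball containing the initial sublevel set. Only the strictly positive lower curvature bound in [8, Assumption 3.3] is missing. Since $\tau$ is arbitrary, requiring a small positive constant in [8, (2.5)–(2.6)] does not restore convergence.

## 4. Iteration complexity under strong convexity

Strong convexity restores convergence, but the transport can still determine its speed. The upper bound uses the potential of Byrd and Nocedal [2],

$$\Psi_M(B)=\operatorname{tr}(B/M)-\log\det(B/M)-n\ \ge0.$$

Lemma 4.1 is the Euclidean estimate of [9, 5]. We include the short proof to show that an isometric transport does not affect it.

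**Lemma 4.1.** *Suppose that $\phi_j=0$ and that the vectors $y_j$ used in step 3 satisfy $y_j^Ts_j\ge(1-c_2)\delta_j$ and $\|y_j\|^2\le My_j^Ts_j$ for $j<k$. Then*

$$\frac1k\sum_{j<k}\frac{\delta_j}{\|g_j\|^2}\ge\frac{1-c_2}M\,e^{-\Psi_M(B_0)/k}. \tag{4.1}$$

*Proof.* Isometry gives $\Psi_M(\tilde B_j)=\Psi_M(B_j)$. With $t_j=\alpha_j\|g_j\|^2/(M\delta_j)$, the BFGS trace and determinant formulas yield

$$\Psi_M(B_{j+1})-\Psi_M(B_j)\le1-t_j+\log\frac{\alpha_j}{1-c_2}=(1-t_j+\log t_j)+\log\frac{M\delta_j}{(1-c_2)\|g_j\|^2}.$$

The term in parentheses is nonpositive. Sum over $j$ and apply the arithmetic–geometric mean inequality. ∎

**Lemma 4.2.** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Put $\Delta_k=f(x_k)-\min f$ and $M=2L(1+2\tau^2\Delta_0/\mu)$. Then RBFGS with Wolfe steps satisfies*

$$\Delta_k\le\Delta_0\exp\Big(-2c_1(1-c_2)\frac\mu M\,k\,e^{-\Psi_M(B_0)/k}\Big).$$

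*Proof.* Write $y_j=(g_{j+1}-g_j)+(I-\mathcal T_{s_j})g_j$. The second term is orthogonal to $s_j$ and has norm at most $\tau\|s_j\|\,\|g_j\|$. Hence $y_j^Ts_j$ is at least each of

$$(1-c_2)\delta_j,\qquad \mu\|s_j\|^2,\qquad \|g_{j+1}-g_j\|^2/L.$$

Together with $\|g_j\|^2\le2L\Delta_0$, this gives $\|y_j\|^2\le My_j^Ts_j$. From (2.2) and $\|g_j\|^2\ge2\mu\Delta_j$, we obtain $\Delta_{j+1}\le\Delta_j\exp(-2c_1\mu\delta_j/\|g_j\|^2)$. Now apply (4.1). ∎

The factor $\tau^2\Delta_0$ has no Euclidean counterpart. For $\Theta=0$, exact line searches minimize a strongly convex quadratic in at most $n$ steps from any $B_0$ [13, Theorem 6.4]. Theorem 4.1 shows that the factor is necessary even when $L=\mu=1$. If the algorithm terminates, we extend the sequence by its final point.

**Theorem 4.1.** *There is an absolute constant $A$ with the following property. Let $n\ge3$, $\Theta\ne0$, and $f(x)=\frac12\|x\|^2$. Consider Algorithm 1 with exact line search, arbitrary admissible $\phi_k$, and initial matrices satisfying*

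$$A^{-1}I\preceq B_0\preceq A(1+\tau^2\|x_0\|^2)I. \tag{4.2}$$

(i) *For every $x_0$ in the subspace $\mathcal V$ of Lemma 2.1, there is such a $B_0$ for which*

$$\|x_k\|^2\ge\|x_0\|^2-Ak/\tau^2\qquad\text{for all }k.$$

*In particular, halving $f$ requires at least $\tau^2\|x_0\|^2/(2A)$ iterations.*

(ii) *For every $x_0$ and every such $B_0$, halving $f$ takes at most $A_n(1+\tau^2\|x_0\|^2)$ iterations, where $A_n$ depends only on $n$.*

*Proof.* For (i), Lemma 2.1 and (2.3) with $a=\gamma^2$ reduce the claim to $n=3$ and one value of $\tau$.

Given $Z=(q,p,Q)$ and $\lambda>0$, choose orthonormal vectors $e,\nu\in\mathbb R^3$. Identify $e^\perp$ with $\mathbb R^2$ through the frame $(\nu\times e,\nu)$, and set

$$x'=\nu/\lambda,\qquad x=x'-pe,\qquad C=Q/\lambda^2 .$$

This is a configuration, determined up to a rotation. The coordinate $q$ is carried along as a dummy variable. For a rotation angle $\omega$, the quantities in (2.4) are

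$$\delta=p^2,\qquad \lambda y=Y+\lambda pe,\qquad w=\lambda W,\qquad \zeta=\sigma,$$

$$\lambda^2C_+=\tilde Q+\frac{(Y+\lambda pe)(Y+\lambda pe)^T}{p^2}-\frac{\nu\nu^T}\sigma,\qquad d=\frac{Y^TW}pe-\lambda W .$$

Let $N=\|e-\lambda pW/(Y^TW)\|$. The successor is described by

$$e_+=\frac1N\Big(e-\frac{\lambda pW}{Y^TW}\Big),\qquad p_+=-x'^Te_+=\frac{p\sigma}{N\,Y^TW},$$

$$\nu_+=\frac{\nu+\lambda p_+e_+}{\sqrt{1-\lambda^2p_+^2}},\qquad \lambda_+=\frac\lambda{\sqrt{1-\lambda^2p_+^2}} .$$

The matrix $Q_+$ represents $\lambda_+^2C_+$ in the new frame, and we set $q_+=q+p_+$. These formulas are smooth at $\lambda=0$, where they reduce to (3.1). Apply Lemma 3.2 with $\lambda^*\le1/(2r)$, and take $\tau=\tau_0$.

If $\|x_0\|<1/\lambda^*$, the claim holds with $B_0=I$ once $A$ is large enough. Otherwise, use the lemma with $\lambda_0=1/\|x_0\|$. Rotate the resulting sequence so that the point $x'$ of its first configuration is $x_0$. Discard that configuration, and index the remaining ones as $(x_k,x_{k+1},C_k)$, $k\ge0$. Set $B_0=C_0+x_0x_0^T$.

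Along this sequence, Pythagoras' theorem and $|p|\le r$ give

$$\|x_k\|^2\ge\|x_0\|^2-r^2k.$$

The sequence can end only at a point $x_K$ with $\|x_K\|<1/\lambda^*$. In that case $\|x_0\|^2\le r^2K+(\lambda^*)^{-2}$, so $\|x_0\|^2-(r^2+(\lambda^*)^{-2})k<0$ for $k>K$. The asserted bound therefore holds for all $k$.

It remains to check (4.2). We have $C_0=\|x_1\|^2Q$ for a state $(q,p,Q)\in\mathcal K$, and $\frac12\|x_0\|^2\le\|x_1\|^2\le\|x_0\|^2$. Since $\mathcal K$ is a compact set of states, there are absolute constants $b_3,b_4>0$ such that

$$\|B_0\|\le b_3\|x_0\|^2,\qquad \det B_0=\|x_1\|^4p^2\det Q\ge b_4\|x_0\|^4.$$

The smallest eigenvalue of $B_0$ is thus at least $b_4/b_3^2$. This proves (i).

For (ii), Lemma 2.2 allows us to take $\phi_k=0$. Exact steps on $f$ satisfy (2.2) with $c_1=1/4$ and $c_2=3/4$. In Lemma 4.2, $M=2(1+\tau^2\|x_0\|^2)$, and (4.2) gives $\Psi_M(B_0)\le n(A+\log(AM))$. Hence $f(x_k)\le f(x_0)/2$ as soon as $k\ge\max\{\Psi_M(B_0),\,16M\}$. ∎

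## 5. Comparison with Ring and Wirth's update

For the retraction $R_x(\eta)=x+\eta$, the method of [15] is Algorithm 1 with $\phi_k=0$ and with $y_k$ replaced by

$$y_k^{\mathrm{RW}}=\mathcal T_{s_k}(g_{k+1}-g_k);$$

see [8, (6.1)]. The two choices coincide when $\Theta=0$.

**Corollary 5.1.** *Fix $c_1$, $c_2$, and a transport (2.1). Consider the following property: for every smooth convex $f$ with bounded Hessian and compact sublevel sets, every $x_0$ and positive definite $B_0$, and every choice of Wolfe steps, the method terminates or satisfies $\liminf_k\|g_k\|=0$. Ring and Wirth's method has this property for every $\Theta$. The RBFGS method of [8] has it if and only if $\Theta=0$.*

*Proof.* Let $L$ bound the Hessian. Isometry and locking give $(y_k^{\mathrm{RW}})^Ts_k=(g_{k+1}-g_k)^Ts_k$. By convexity and (2.2), Lemma 4.1 then applies with $M=L$. Since $\sum_j\delta_j\le\Delta_0/c_1$, it yields

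$$\min_{j<k}\|g_j\|^2\le\frac{L\Delta_0\,e^{\Psi_L(B_0)/k}}{c_1(1-c_2)\,k}.$$

This proves the positive statements, the case $\Theta=0$ being Powell's theorem. A nonzero $\Theta$ requires $n\ge3$, so the negative statement follows from Theorem 3.1. ∎

## 6. Conclusion

We have shown that strong retraction-convexity cannot be replaced by retraction-convexity in the convergence theorem of [8], for any admissible choice of Broyden parameters. Among the transports with constant skew-symmetric torsion, only the identity preserves Powell's theorem. The locking condition controls the component of $y_k$ along the step, which keeps the update positive definite. It does not control the transverse term $(I-\mathcal T_{s_k})g_k$, which causes both the nonconvergence and the sharp quadratic iteration count.

The examples use specially chosen initial matrices and steps that are long compared with $1/\tau$. We do not claim that the failure persists under perturbation of the initial data or that it occurs with $B_0=I$. It also remains open whether it can occur for the Stiefel manifold transports used in the experiments of [8].
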